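\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}
\def\eps{\varepsilon}
\def\jl{\langle\lambda\rangle}
\def\qed{\hfill$\square$\medskip}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1.}}

\begin{document}

\title{The exact rate of kernel entropy estimation\\ for linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a linear process with marginal density $f$, infinitely many non-zero coefficients, and innovations whose characteristic function decays polynomially. For bandwidths with $nh_n\to\infty$ and $nh_n^4\to0$, we find the exact order of the mean absolute error of the kernel estimator of $\int_\R f^2(x)\,dx$. The order is an explicit function of the coefficients and the innovation law, and an error of this size occurs with probability bounded away from zero. Beyond convergence of the defining series, we assume no moments, summability or regular variation. As an application, we determine how far the memory assumptions of Xiong and Xu \cite{xx} can be relaxed for such processes.

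\vskip.2cm\noindent{\bf Keywords}: linear process, kernel entropy estimation, quadratic functional, lower bound, Hoeffding decomposition
\end{abstract}

\section{Introduction}

Consider the linear process
\begin{equation}\label{X}
X_n=\sum_{i=0}^\infty a_i\eps_{n-i}
\end{equation}
with real coefficients $a_i$ and i.i.d.\ real innovations $\eps_i$. We always suppose that the series converges almost surely. If $X_n$ has a square integrable density $f$, then $\theta=\int_\R f^2(x)\,dx$ determines its quadratic R\'enyi entropy $-\ln\theta$. The kernel estimator of $\theta$ is
\[
T_n(h_n)=\frac{2}{n(n-1)h_n}\sum_{1\le i<j\le n}K\Big(\frac{X_i-X_j}{h_n}\Big),
\]
where $K$ is bounded and symmetric, $\int_\R K(u)\,du=1$ and $\int_\R u^2|K(u)|\,du<\infty$. It was studied in \cite{gn} for independent data and in \cite{ssx} for short memory linear processes. Let $\phi_\eps$ be the characteristic function of the innovations. Xiong and Xu \cite{xx} proved that $\sqrt n\,[T_n(h_n)-\E T_n(h_n)]$ is asymptotically normal when $h_n\to0$, $nh_n\to\infty$ and, for some $\gamma\in(0,1]$,
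\begin{enumerate}
\item[{\bf (A1)}] $\sum_i|a_i|^\gamma<\infty$, with at least three non-zero terms,
\item[{\bf (A2)}] $1-|\phi_\eps(\lambda)|^2\le c|\lambda|^{2\gamma}$ for all $\lambda\in\R$,
\end{enumerate}
together with a smoothness assumption {\bf (A3)} which implies $\int_\R|\lambda|^{2\gamma}|\phi_\eps(\lambda)|^2d\lambda<\infty$. We ask what the error of $T_n(h_n)$ is when {\bf (A1)} and {\bf (A2)} are dropped altogether.

The answer involves two sequences. Let $\eps$ have the law of the innovations, put $a_i=0$ for $i<0$, and let $\tau(x)=\max\{-1,\min\{x,1\}\}$. For $k,d\in\Z$, define
\[
\Lambda(x)=\sum_i\tau(a_ix)^2,\qquad w_{n,k}(x)=\sum_{j=1}^n\tau(a_{j-k}x)^2,\qquad
r_d=\sum_i\Cov\big(\tau(a_i\eps),\tau(a_{i+d}\eps)\big).
\]
Convergence of \eqref{X} forces $\E\Lambda(\eps)<\infty$, see \eqref{basic} below. With $\Psi(x)=\min\{x^2,x\}$, define positive numbers $s_n,q_n,b_n$ by
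\begin{equation}\label{bn}
\sum_{k\in\Z}\E\,\Psi\Big(\frac{w_{n,k}(\eps)}{s_n}\Big)=1,\qquad
q_n^2=\sum_{i,j=1}^n r_{i-j}^2,\qquad b_n=s_n+q_n .
\end{equation}
Roughly, $w_{n,k}(\eps_k)$ counts the observations that are displaced by $\eps_k$. Thus $s_n$ measures the effect of single innovations, while $q_n$ measures the effect of pairs. Finally, let
\[
\theta_n=\frac1{h_n}\int_{\R^2}K\Big(\frac{x-y}{h_n}\Big)f(x)f(y)\,dx\,dy,
\]
which would be the mean of $T_n(h_n)$ for independent data. We can now state the main theorem.

\begin{theorem}\label{main}
Let $h_n\to0$ and $nh_n\to\infty$, and assume that
\begin{enumerate}
\item[{\bf (B1)}] infinitely many of the coefficients $a_i$ are non-zero,
\item[{\bf (B2)}] $|\phi_\eps(\lambda)|\le c(1+|\lambda|)^{-\delta}$ for some $c,\delta>0$ and all $\lambda\in\R$.
\end{enumerate}
Then there are positive constants $c_1,c_2,c_3$ such that, for all large $n$,
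\begin{equation}\label{rate}
c_1\frac{b_n}{n}\le\E\big|T_n(h_n)-\theta_n\big|\le c_2\frac{b_n}{n}
\end{equation}
and
\begin{equation}\label{prob}
\P\Big(T_n(h_n)-\theta_n\ge c_3\frac{b_n}{n}\Big)\ge c_3 .
\end{equation}
The ratio $b_n/\sqrt n$ has a limit in $(0,\infty]$, which is finite if and only if
\begin{equation}\label{C}
\E\Lambda(\eps)^2<\infty\qquad\text{and}\qquad\sum_{d\in\Z}r_d^2<\infty .
\end{equation}
If \eqref{C} holds, then $\E T_n(h_n)-\theta_n=o(n^{-1/2})$ and, for some $\sigma^2\in(0,\infty)$,
\begin{equation}\label{clt}
\sqrt n\,\big[T_n(h_n)-\theta_n\big]\overset{\mathcal L}{\longrightarrow}N(0,4\sigma^2).
\end{equation}
If in addition $nh_n^4\to0$, then $\theta_n$ can be replaced by $\theta$ in all these statements.
\end{theorem}

\noindent{\bf Remark}: (i) Assumption {\bf (B2)} is the one used in \cite{lxx,xxy}. It follows from {\bf (A2)} and {\bf (A3)}, as we check in Section 3. Hence the theorem covers every process in \cite{xx} other than the finite moving averages, for which no memory condition is at issue.

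(ii) By \eqref{prob}, when \eqref{C} fails, $\sqrt n\,[T_n(h_n)-\theta_n]$ is not tight along any subsequence.

(iii) The constants depend on the process and on $K$. The lower bounds concern this estimator, centered at $\theta_n$ or $\theta$. They are not minimax bounds, and we claim no lower bound for $T_n(h_n)-\E T_n(h_n)$ when \eqref{C} fails.

\medskip
We now relate the theorem to earlier work. The results of \cite{ssx,xx} are upper bounds and central limit theorems under short memory. The estimator was studied in \cite{lx} for long memory processes with innovations attracted to a stable law. For partial sums $\sum_jF(X_j)$, Gaussian and non-Gaussian limits under regularly varying coefficients are given in \cite{hh,s,lxx,xxy}. The second condition in \eqref{C} is a truncated form of the condition of Breuer and Major \cite{bm} for rank two. We know of no earlier two-sided bound for arbitrary coefficients and tails.

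Such a bound cannot hold for a general function $F$, because the contributions of different observations may cancel. For the entropy problem the relevant function is $F=f$, and $x\mapsto\E f(X_0+x)$ is an autocorrelation with a strict maximum at zero. A large innovation therefore moves all the terms in the same direction, whatever the signs of the coefficients. This is the source of the lower bound. We use the Fourier method of \cite{ssx,xx} and a conditional density decomposition as in \cite{wm}. The definition of $s_n$ is modelled on the $K$-function of Klass \cite{k}.

The first corollary evaluates the rate for power laws. We write $x_n\asymp y_n$ when the ratio is bounded above and below by positive constants. Let $\omega_n(x)$ equal $n^x$, $\sqrt{n\ln n}$ or $\sqrt n$ according as $x>1/2$, $x=1/2$ or $x<1/2$.

\begin{corollary}\label{power}
Assume {\bf (B2)}, $nh_n\to\infty$ and $nh_n^4\to0$. Let $a_i\asymp(i+1)^{-\beta}$ and $\P(|\eps|>x)\asymp x^{-\alpha}$ for $x\ge1$, where $\alpha>0$ and $\beta\min\{\alpha,2\}>1$. Then, as $n\to\infty$,
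\[
\E\big|T_n(h_n)-\theta\big|\asymp\frac1n\Big[\omega_n\Big(\frac1{\alpha\beta}\Big)+\omega_n(2-2\beta)\Big].
\]
\end{corollary}

In the regularly varying case, these orders agree with the normalizations for partial sums in \cite{hh,s,lxx,xxy}. The second corollary shows how much room there is in {\bf (A1)} and {\bf (A2)}. Let $a_1^*\ge a_2^*\ge\cdots$ be the decreasing rearrangement of the non-zero $|a_i|$.

\begin{corollary}\label{sharp}
Assume {\bf (B1)}, {\bf (B2)}, $nh_n\to\infty$ and $nh_n^4\to0$. Write CLT for the statement \eqref{clt} with $\theta$ in place of $\theta_n$.
\begin{enumerate}
\item[(i)] Under {\bf (A2)} with $\gamma<1$, the CLT holds if $\sum_i i\,(a_i^*)^{2\gamma}<\infty$. For symmetric $2\gamma$-stable innovations, this condition is also necessary.
\item[(ii)] Under {\bf (A2)} with $\gamma=1$, the CLT holds if $\sup_i i\,a_i^*<\infty$. For any other square summable sequence, it fails for some symmetric innovation law satisfying {\bf (A2)} and {\bf (B2)}.
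\item[(iii)] If $1<\gamma\le4/3$, $\E|\eps|^{2\gamma}<\infty$ and $\sum_i|a_i|^\gamma<\infty$, then the CLT holds. This is false for every $\gamma>4/3$, even with Gaussian innovations.
\item[(iv)] Let $\eps$ be symmetric and give the coefficients independent fair random signs. For almost every choice of signs, $\E|T_n(h_n)-\theta|\asymp s_n/n$, and the CLT holds if $\E\eps^4<\infty$.
\end{enumerate}
\end{corollary}

For example, let $\eps$ be symmetric $2\gamma$-stable with $\gamma<1$, and let $a_i^\gamma=i^{-1}(\ln i)^{-\rho}$ for $i\ge2$. Assumption {\bf (A1)} requires $\rho>1$, whereas the CLT holds exactly when $\rho>1/2$.

In what follows, $c,c',c_0,\dots$ are positive constants that do not depend on $n$, $h_n$ or $\lambda$, and $c,c'$ may vary between occurrences. We write $\iota=\sqrt{-1}$, $\widehat g(\lambda)=\int_\R e^{\iota\lambda x}g(x)\,dx$, $\phi=\widehat f$ and $\jl=2+|\lambda|$. The $L^p$ norm of a random variable is $\|\cdot\|_p$, and covariances are conjugate linear in the second argument. The variable $\eps'$ is an independent copy of $\eps$.

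\section{Proof of the main result}

We begin with notation. Put $\tau_i(x)=\tau(a_ix)$, $\nu_i=\|\tau_i(\eps)\|_2$ and $\varphi_i(\lambda)=\phi_\eps(a_i\lambda)$. Let $\phi^{(i)}$ and $\phi^{(i,l)}$ be the product $\phi=\prod_i\varphi_i$ with the indicated factors omitted. By {\bf (B1)} and {\bf (B2)}, for every $N$,
\begin{equation}\label{decay}
|\phi(\lambda)|\le\sup_i|\phi^{(i)}(\lambda)|\le c_N\jl^{-N}.
\end{equation}
In particular, $f$ exists and is smooth. We shall often use $|\tau(x+y)|\le|\tau(x)|+|\tau(y)|$ and
\begin{equation}\label{taylor}
|e^{\iota\lambda x}-1|\le\jl|\tau(x)|,\qquad|e^{\iota\lambda x}-1-\iota\lambda\tau(x)|\le\jl^2\tau(x)^2 .
\end{equation}

By {\bf (B2)}, $\eps$ has no atoms. Convergence of \eqref{X} gives $a_i\to0$ and, by the three series theorem, $\sum_i\Var\,\tau_i(\eps)<\infty$. Fix $M$ with $\P(|\eps|\le M)\ge1/2$, and write $2\Var\,\tau_i(\eps)=\E(\tau_i(\eps)-\tau_i(\eps'))^2$. Restricting this expectation to $\{|\eps|,|\eps'|\le M\}$ gives $a_i^2\le c\,\Var\,\tau_i(\eps)$ for large $i$. Restricting it to $\{|\eps'|\le M\}$ gives $\nu_i^2\le8\Var\,\tau_i(\eps)+2M^2a_i^2$. Hence
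\begin{equation}\label{basic}
\sum_ia_i^2<\infty,\qquad\E\Lambda(\eps)=\sum_i\nu_i^2<\infty .
\end{equation}
Since $\sum_kw_{n,k}=n\Lambda$, the number $s_n$ in \eqref{bn} exists and is unique.

A square integrable function $Z$ of the innovations has an orthogonal Hoeffding decomposition $Z=\sum_AZ_A$ over finite sets $A\subset\Z$. For a product $Z=\prod_kY_k(\eps_k)$, the components are $Z_A=\prod_{k\in A}(Y_k-\E Y_k)\prod_{k\notin A}\E Y_k$. Let $Z^{[\ell]}=\sum_{|A|=\ell}Z_A$ and $Z^{[\ge2]}=\sum_{\ell\ge2}Z^{[\ell]}$. If each innovation is independently resampled with probability $1-t$, the conditional mean of the new value of $Z$ is $\sum_\ell t^\ell Z^{[\ell]}$; this is the usual noise operator, see \cite[Chapter 8]{od}. Therefore
\begin{equation}\label{noise}
\E|Z|\ge\E\Big|\sum_{\ell\ge0}t^\ell Z^{[\ell]}\Big|\qquad\text{for }0\le t\le1 .
\end{equation}

\noindent{\it Proof of Theorem \ref{main}.} Steps 1--6 analyse $S=\sum_{j=1}^n(f(X_j)-\theta)$, and Step 7 passes to the estimator. We abbreviate $s=s_n$, $q=q_n$, $b=b_n$, $h=h_n$ and $w_k=w_{n,k}(\eps_k)$.

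\step{1} We collect the properties of $s_n$ and $q_n$. From \eqref{bn} and $w_{n,k}\le\Lambda$,
\begin{equation}\label{w}
\sum_k\E\big[w_k^21_{\{w_k\le s\}}\big]\le s^2,\qquad
\sum_k\E\big[w_k1_{\{w_k>s\}}\big]\le s,\qquad
\sum_k(\E w_k)^2\le n(\E\Lambda(\eps))^2 .
\end{equation}
Also $s^2\le\sum_k\E w_k^2\le n\E\Lambda(\eps)^2$. Let $\Lambda_M=\sum_{i\le M}\tau_i^2$. For $1\le k\le n-M$ we have $w_{n,k}\ge\Lambda_M$, so $(n-M)\E\Psi(\Lambda_M(\eps)/s)\le1$. This forces $s_n\to\infty$, and then $s^2\ge(n-M)\E\Lambda_M(\eps)^2$ for large $n$. Letting $n\to\infty$ and then $M\to\infty$, and using monotone convergence for $q_n$, we get
\[
\frac{s_n^2}n\to\E\Lambda(\eps)^2,\qquad\frac{q_n^2}n\to\sum_dr_d^2 .
\]
This proves the assertion about $b_n/\sqrt n$. It also gives $\sqrt n\le cs$, which we use without further comment.

Next we show that
\begin{equation}\label{sq}
\E\Big(\sum_kw_k^2\Big)^{1/2}\ge\frac s2 .
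\end{equation}
Put $x_k=w_k/s$ and $W=(\sum_kx_k^2)^{1/2}$. We may suppose $\E W\le1$. We have $W\le x_k+W_k$, where $W_k$ is defined like $W$ but without $x_k$, and so is independent of $x_k$. By Jensen's inequality,
\[
\E W=\sum_k\E\frac{x_k^2}{W}\ge\sum_k\E\frac{x_k^2}{x_k+1}\ge\frac12\sum_k\E\Psi(x_k)=\frac12 .
\]

\step{2} We introduce a seminorm that controls quadratic forms. An {\it array} is a sequence $y=(y_k)_{k\in\Z}$ of centered random vectors in $\mathbb C^n$ such that $y_k$ is a function of $\eps_k$ and $\sum_k\E|y_k|^2<\infty$. Define
\[
N(y)=\Big\|\sum_k\E[y_ky_k^*]\Big\|_{HS}^{1/2},\qquad Q(y,y')=\sum_{k\ne l}y_k\cdot y_l',
\]
where $HS$ denotes the Hilbert--Schmidt norm and the dot product is bilinear. The number $N(y)$ is the Schatten $4$-norm of the operator $x\mapsto\sum_kx\cdot y_k$ from $\mathbb C^n$ to $L^2(\P)$, so $N$ is a seminorm. Bounding the $HS$ norm by the trace gives $N(y)^2\le\sum_k\E|y_k|^2$. By orthogonality and the Cauchy--Schwarz inequality for the trace,
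\begin{equation}\label{Q}
\|Q(y,y')\|_2^2\le2\sum_{k,l}\E|y_k(\eps)\cdot y'_l(\eps')|^2\le2N(y)^2N(y')^2 .
\end{equation}

Let $u=(u_i)_{i\ge0}$ be functions with $\sum_i\Var\,u_i(\eps)<\infty$, and put $u_i=0$ for $i<0$. We identify $u$ with the array obtained by centering the vectors $U_k=(u_{j-k}(\eps_k))_{j=1}^n$. With $C_d(u,v)=\sum_i\Cov(u_i(\eps),v_{i+d}(\eps))$, we have
\[
N(u)^4=\sum_{i,j=1}^n|C_{i-j}(u,u)|^2 .
\]
In particular $N(\boldsymbol\tau)^2=q$ for $\boldsymbol\tau=(\tau_i)$. The triangle inequality, applied to sequences with one non-zero term, gives
\begin{equation}\label{N1}
N(u)\le n^{1/4}\sum_i\big(\Var\,u_i(\eps)\big)^{1/2}.
\end{equation}
We claim that
\begin{equation}\label{N2}
N(u)^2\le cs\qquad\text{whenever }|u_i|\le\tau_i^2\text{ for all }i .
\end{equation}
Indeed, centering decreases $\sum_k\E[U_kU_k^*]$ in the positive semidefinite order, so it suffices to bound the $HS$ norm of this matrix. Its part from $\{w_k>s\}$ has trace at most $s$, by $|U_k|^2\le w_k$ and \eqref{w}. For the other part, put
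\[
P_{kl}=\sum_{j=1}^n\tau_{j-k}(\eps)^2\tau_{j-l}(\eps')^2 .
\]
Then $P_{kl}\le w_{n,k}(\eps)$ and $\sum_l\E[P_{kl}\,|\,\eps]=w_{n,k}(\eps)\,\E\Lambda(\eps)$. So the squared $HS$ norm of that part is at most
\[
\sum_{k,l}\E\big[P_{kl}^21_{\{w_{n,k}(\eps)\le s\}}\big]\le\E\Lambda(\eps)\sum_k\E\big[w_k^21_{\{w_k\le s\}}\big]\le cs^2 .
\]

Finally, let $z_i(x)=e^{\iota\lambda a_ix}-1$ and $z=(z_i)$. By \eqref{taylor} and \eqref{N2},
\begin{equation}\label{z}
N(z-\iota\lambda\boldsymbol\tau)\le c\jl^2\sqrt s,\qquad N(z)\le c\jl^2\sqrt b .
\end{equation}

\step{3} We bound the covariances of exponentials. For an interval $I$ of non-negative integers, finite or not, put
\[
Y^I_j=\exp\Big(\iota\lambda\sum_{i\in I}a_i\eps_{j-i}\Big),\qquad z^I=(z_i1_{\{i\in I\}})_i .
\]
Define
\[
e_d=\sum_i\nu_i\nu_{i+d}(\nu_i+\nu_{i+d})+\Big(\sum_i\nu_i^2\nu_{i+d}^2\Big)^{1/2},\qquad
\Delta_d^{I,J}=|C_d(z^I,z^J)|+\jl^3e_d .
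\]
By \eqref{basic} and Young's inequality, $\sum_de_d^2<\infty$. We claim that
\begin{equation}\label{cov}
\big|\Cov(Y_0^I,Y_d^J)\big|\le\Delta_d^{I,J},\qquad
\big|\Cov\big((Y_0^I)^{[\ge2]},(Y_d^J)^{[\ge2]}\big)\big|\le(\Delta_d^{I,J})^2 .
\end{equation}
By $L^2$ approximation, we may take $I$ and $J$ finite. Let $\alpha_i$ and $\beta_i$ be the factors of $Y_0^I$ and $Y_d^J$ that involve $\eps_{-i}$, with the value $1$ if there is no such factor. Put $\chi_i=\Cov(\alpha_i,\beta_i)$ and $\pi_i(t)=\E\alpha_i\,\overline{\E\beta_i}+t\chi_i$. Then $\sum_i\chi_i=C_d(z^I,z^J)$ and
\[
\Phi(t):=\prod_i\pi_i(t)=\sum_\ell t^\ell\,\E\Big[(Y_0^I)^{[\ell]}\,\overline{(Y_d^J)^{[\ell]}}\Big].
\]
The two covariances are thus $\int_0^1\Phi'(t)\,dt$ and $\int_0^1(1-t)\Phi''(t)\,dt$.

For $t\in[0,1]$, $\pi_i(t)$ is a convex combination of $\E\alpha_i\,\overline{\E\beta_i}$ and $\E[\alpha_i\overline{\beta_i}]$. So, by \eqref{taylor},
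\[
|\pi_i|\le1,\qquad|1-\pi_i|\le\jl(\nu_i+\nu_{i+d}),\qquad|\chi_i|\le\jl^2\nu_i\nu_{i+d}.
\]
Put $A_1=|\sum_i\chi_i|$, $A_2=(\sum_i|\chi_i|^2)^{1/2}$ and $A_3=\sum_i|\chi_i||1-\pi_i|$, so that $A_1+A_2+A_3\le\Delta_d^{I,J}$. Substitute $\chi_i=\chi_i\pi_i+\chi_i(1-\pi_i)$ for each $\chi$ in
\[
\Phi'=\sum_i\chi_i\prod_{k\ne i}\pi_k,\qquad\Phi''=\sum_{i\ne l}\chi_i\chi_l\prod_{k\ne i,l}\pi_k .
\]
This gives $|\Phi'|\le A_1+A_3$ and $|\Phi''|\le A_1^2+A_2^2+2(A_1+A_2)A_3+A_3^2$, which proves \eqref{cov}.

For $I=[0,\infty)$, or for $I=(p,\infty)$ with $p$ fixed, \eqref{N1} and \eqref{z} give
\begin{equation}\label{Delta}
\Big(\sum_{i,j=1}^n(\Delta_{i-j}^{I,I})^2\Big)^{1/2}\le N(z^I)^2+c\jl^3\sqrt n\le c\jl^4b .
\end{equation}

\step{4} We prove the upper bounds. Let $m$ be a real, even, measurable function with $|m(\lambda)|\le c\jl^2$, and put
\[
F_m(x)=\frac1{2\pi}\int_\R m(\lambda)\overline{\phi(\lambda)}e^{\iota\lambda x}\,d\lambda,\qquad
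S(m)=\sum_{j=1}^n\big(F_m(X_j)-\E F_m(X_j)\big).
\]
Thus $F_1=f$ and $S(1)=S$. Minkowski's inequality, \eqref{decay}, \eqref{cov} and \eqref{Delta} yield
\begin{equation}\label{high}
\|S(m)^{[\ge2]}\|_2\le cb .
\end{equation}

For the first order part, we use $\phi=\varphi_i\phi^{(i)}$ and the evenness of $m|\phi^{(i)}|^2$. These show that $\E[F_m(X_j)\,|\,\eps_{j-i}=x]$ is a constant minus
\[
\Gamma_i(x)=\E\,g_i\big(a_i(x-\eps')\big),\qquad\text{where}\quad
g_i(y)=\frac1{2\pi}\int_\R m(\lambda)|\phi^{(i)}(\lambda)|^2(1-\cos\lambda y)\,d\lambda .
\]
By \eqref{decay} and \eqref{taylor}, $|g_i(y)|\le c\tau(y)^2$, so $|\Gamma_i|\le c(\tau_i^2+\nu_i^2)$. With $G_k=\sum_{j=1}^n\Gamma_{j-k}(\eps_k)$, we obtain
\[
S(m)^{[1]}=\sum_k(\E G_k-G_k),\qquad|G_k|\le c(w_k+\E w_k).
\]
Write $S(m)^{[1]}=L'+L''$, where $L'$ is formed from $G_k1_{\{w_k\le s\}}$ and $L''$ from $G_k1_{\{w_k>s\}}$. By \eqref{w} and the inequality $\E w_k\,\P(w_k>s)\le\E[w_k1_{\{w_k>s\}}]$,
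\[
\|L'\|_2\le cs,\qquad\sum_k\E\big[|G_k|1_{\{w_k>s\}}\big]\le cs .
\]
Consequently, uniformly in $m$,
\begin{equation}\label{upper}
\E|S(m)^{[1]}|\le cs,\qquad\E|S(m)|\le cb .
\end{equation}

From now until Step 7 we take $m=1$. Then $G_k\ge0$, so $L''\le cs$ almost surely. The positive part of $S$ therefore satisfies
\begin{equation}\label{plus}
\|S^+\|_2\le cb .
\end{equation}

\step{5} We prove the lower bound when \eqref{C} fails, that is, when $b_n/\sqrt n\to\infty$.

{\it The first order part.} Since $|\phi^{(i)}|\ge|\phi|$,
\[
g_i(y)\ge\frac1{2\pi}\int_\R|\phi(\lambda)|^2(1-\cos\lambda y)\,d\lambda\ge c\,\tau(y)^2 .
\]
The last inequality holds because the middle expression is continuous, is positive for $y\ne0$, is asymptotic to a positive multiple of $y^2$ at zero, and tends to $\theta$ at infinity. It follows that $\Gamma_i\ge c(\tau_i^2/2-\nu_i^2)$, and hence that $|G_k-\E G_k|\ge cw_k-c'\E w_k$.

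The Marcinkiewicz--Zygmund inequality states that $\E|\sum_k\xi_k|\ge c\,\E(\sum_k\xi_k^2)^{1/2}$ for independent centered variables $\xi_k$. Together with \eqref{sq} and \eqref{w}, it gives
\begin{equation}\label{low1}
\E|S^{[1]}|\ge cs-c'\sqrt n .
\end{equation}

{\it The second order part.} Let $\widetilde z_i=z_i-\E z_i(\eps)$. We have
\begin{align*}
(e^{\iota\lambda X_j})^{[2]}&=\frac12\sum_{i\ne l}\phi^{(i,l)}\,\widetilde z_i(\eps_{j-i})\,\widetilde z_l(\eps_{j-l}),\\
\phi^{(i,l)}&=\phi+\phi^{(i)}(1-\varphi_i)+\phi^{(l)}(1-\varphi_l)+\phi^{(i,l)}(1-\varphi_i)(1-\varphi_l).
\end{align*}
Summing over $j$ and putting $z_i^\sharp=\phi^{(i)}(1-\varphi_i)z_i$, we get
\[
\sum_{j=1}^n(e^{\iota\lambda X_j})^{[2]}=\frac12\phi\,Q(z,z)+Q(z^\sharp,z)+R(\lambda),
\]
where $R(\lambda)$ comes from the last term of $\phi^{(i,l)}$. Both $|1-\varphi_i|$ and $\|\widetilde z_i(\eps)\|_2$ are at most $\jl\nu_i$. So $N(z^\sharp)\le c\jl^2n^{1/4}$ by \eqref{N1}. For fixed $i\ne l$, the terms of $R(\lambda)$ with different $j$ are orthogonal, so
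\[
\|R(\lambda)\|_2\le\jl^4\sqrt n\sum_{i,l}\nu_i^2\nu_l^2 .
\]
Now multiply by $\overline\phi/(2\pi)$, integrate, and use \eqref{Q} and \eqref{z}. With $\kappa=(2\pi)^{-1}\int_\R\lambda^2|\phi|^2d\lambda>0$, the result is
\begin{equation}\label{S2}
\Big\|S^{[2]}+\frac\kappa2Q(\boldsymbol\tau,\boldsymbol\tau)\Big\|_2\le c\sqrt{sb}.
\end{equation}

Let $y_k$ be the centered version of $(\tau_{j-k}(\eps_k))_{j=1}^n1_{\{w_k\le s\}}$, and put $\widetilde q=N(y)^2$. Then $|y_k|\le2\sqrt s$, and $N(\boldsymbol\tau-y)^2\le s$ by \eqref{w}. Hence
\begin{equation}\label{trunc}
\big|\widetilde q^{\,1/2}-q^{1/2}\big|\le s^{1/2},\qquad\|Q(\boldsymbol\tau,\boldsymbol\tau)-Q(y,y)\|_2\le c\sqrt{sb}.
\end{equation}
By orthogonality and \eqref{w},
\[
\E Q(y,y)^2=2\widetilde q^{\,2}-2\sum_k\big\|\E[y_ky_k^*]\big\|_{HS}^2\ge2\widetilde q^{\,2}-cs^2 .
\]
To bound the fourth moment, put $J_{kl}=y_k\cdot y_l$ and note that
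\[
|J_{kl}|\le4s,\qquad\sum_{k\ne l}\E J_{kl}^2\le\widetilde q^{\,2},\qquad\sum_{l:\,l\ne k}\E[J_{kl}^2\,|\,\eps_k]\le4s\widetilde q .
\]
In the expansion of $\E Q(y,y)^4$, a term vanishes unless each of its indices occurs at least twice. With distinct letters denoting distinct indices, the surviving patterns are
\[
J_{kl}^4,\qquad J_{kl}^2J_{ki}^2,\qquad J_{kl}^2J_{ij}^2,\qquad J_{kl}^2J_{ki}J_{li},\qquad J_{kl}J_{li}J_{ij}J_{jk}.
\]
The sums of the expectations of the first three are at most $16s^2\widetilde q^{\,2}$, $4s\widetilde q^{\,3}$ and $\widetilde q^{\,4}$. The inequality $2|xx'|\le x^2+x'^2$ reduces the fourth pattern to the second and the fifth to the third. Thus $\|Q(y,y)\|_4\le cb$.

We now apply H\"older's inequality $\|Z\|_1\ge\|Z\|_2^3/\|Z\|_4^2$ to $Q(y,y)$, and use \eqref{S2} and \eqref{trunc}. We find $c_0,\eta_0>0$ such that
\begin{equation}\label{low2}
\E|S^{[2]}|\ge c_0b\qquad\text{whenever }s\le\eta_0b .
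\end{equation}

{\it Combining the two parts.} Let $0<\eta\le\eta_0$. If $s\le\eta b$, then \eqref{noise}, \eqref{high}, \eqref{upper} and \eqref{low2} give
\[
\E|S|\ge(c_0t^2-ct^3-c\eta t)\,b .
\]
Choose $t$ small, and then fix $\eta$ so small that the bracket is positive. If instead $s>\eta b$, then \eqref{noise}, \eqref{high} and \eqref{low1} give
\[
\E|S|\ge t(c\eta b-c'\sqrt n)-c't^2b ,
\]
and we choose another small $t$. Since $\sqrt n=o(b)$, in both cases $\E|S|\ge cb$ for large $n$. As $\E S=0$, we have $\E S^+=\E|S|/2$. By \eqref{plus} and the Paley--Zygmund inequality, for large $n$,
\begin{equation}\label{lowS}
\P(S\ge cb)\ge c .
\end{equation}

\step{6} Suppose now that \eqref{C} holds, so that $b_n\asymp\sqrt n$. We show that $S/\sqrt n$ converges in law to $N(0,\sigma^2)$ with $\sigma^2>0$. This gives \eqref{lowS} in the present case as well.

Let $\E_{j,M}$ be conditional expectation given $\eps_{j-M},\dots,\eps_j$, and put $S_M=\sum_{j=1}^n(\E_{j,M}f(X_j)-\theta)$. We claim that
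\begin{equation}\label{approx}
\lim_{M\to\infty}\sup_n\frac1n\|S-S_M\|_2^2=0 .
\end{equation}
The first order part of $S-S_M$ has variance at most $n\,\E(\sum_{i>M}|\Gamma_i(\eps)|)^2$. This expectation tends to zero, because $\sum_i|\Gamma_i|\le c(\Lambda+1)$.

For the remaining part, put
\[
\zeta_j=\big(e^{\iota\lambda X_j}-\E_{j,M}e^{\iota\lambda X_j}\big)^{[\ge2]},\qquad v_M(\lambda)=\sum_d|\Cov(\zeta_0,\zeta_d)| .
\]
By Minkowski's inequality and \eqref{decay}, it suffices to prove that $v_M(\lambda)\le c\jl^8$ and $v_M(\lambda)\to0$. Each term of $v_M(\lambda)$ tends to zero by martingale convergence. By \eqref{cov}, the $d$-th term is at most the sum of $(\Delta_d^{I,J})^2$ over $I,J\in\{[0,M],[0,\infty)\}$.

Let $\mathcal H$ be the $L^2$ space of the law of $\eps$ modulo constants, and put $\check u(\omega)=\sum_iu_ie^{\iota i\omega}$. The numbers $C_d(u,v)$ are the Fourier coefficients of $\langle\check u,\check v\rangle_{\mathcal H}$. Taking norms in $L^4(\mathbb T;\mathcal H)$ with normalized Lebesgue measure, we therefore have
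\[
\Big(\sum_d|C_d(u,v)|^2\Big)^{1/2}\le\|\check u\|\,\|\check v\|,\qquad\|\check z\|^4=\lim_{n\to\infty}\frac{N(z)^4}n\le c\jl^8 .
\]
The theorem of M.~Riesz, in its Hilbert space valued form, states that the Fourier partial sum operators are uniformly bounded on $L^4(\mathbb T;\mathcal H)$ and converge strongly to the identity. So each of the four sequences $(\Delta_d^{I,J})_d$ has $\ell^2$ norm at most $c\jl^4$ and converges in $\ell^2$ as $M\to\infty$. The bound on $v_M$ follows, and $v_M(\lambda)\to0$ by generalized dominated convergence. This proves \eqref{approx}.

The summands of $S_M$ are bounded, stationary and $M$-dependent, so they obey the central limit theorem. By \eqref{approx}, so does $S$, with $\sigma^2=\lim_n\Var(S)/n$. Keeping only the first order part gives
\[
\sigma^2\ge\Var\,\Gamma(\eps),\qquad\text{where }\Gamma=\sum_i\Gamma_i .
\]
We have $|g_i'(y)|\le c|\tau(y)|$ and $|g_i''|\le c$. By \eqref{basic}, the series for $\Gamma$ can be differentiated twice term by term, and
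\[
\E\Gamma''(\eps)=\sum_i\frac{a_i^2}{2\pi}\int_\R\lambda^2|\phi^{(i)}|^2|\varphi_i|^2\,d\lambda=\kappa\sum_ia_i^2>0 .
\]
If $\Var\,\Gamma(\eps)$ were zero, $\Gamma$ would be constant on the support of $\eps$. This support has no isolated points, because $\eps$ has no atoms. So $\Gamma'$, and then $\Gamma''$, would vanish on it, which is a contradiction. Hence $\sigma^2>0$.

\step{7} We pass from $S$ to $T_n(h)$. Fix $p$ so that $\psi=\prod_{i\le p}\varphi_i$ satisfies $|\psi|\le c\jl^{-5}$, and let $\mathcal F_j=\sigma(\eps_k:k\le j)$. The conditional density $f_j$ of $X_j$ given $\mathcal F_{j-p-1}$ is bounded by a constant. Its Fourier transform is $\psi Y_j^I$, where $I=(p,\infty)$. Put
\[
\mu_j=\delta_{X_j}-f_j(x)\,dx,\qquad K_h=h^{-1}K(\cdot/h),\qquad B(\mu,\mu')=\iint K_h(x-y)\,\mu(dx)\,\mu'(dy).
\]
Let $\mu$ and $f_*$ be the averages of $\mu_j$ and $f_j$ over $1\le j\le n$. Since $B(\mu_i,f_j)$ and $B(f_i,f_j)$ are uniformly bounded,
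\begin{equation}\label{dec}
T_n(h)=\frac2{n(n-1)}\sum_{i<j}B(\mu_i,\mu_j)+2B(\mu,f_*)+B(f_*,f_*)+O(n^{-1}).
\end{equation}

Consider first the pairs with $1\le d=j-i\le p$. The coefficients $a_l-a_{l-d}$ of $X_j-X_i$ are non-zero for infinitely many $l$. Otherwise $(a_l)$ would be eventually periodic, hence eventually zero. By {\bf (B2)}, $X_j-X_i$ has a bounded density, and so $\E|B(\mu_i,\mu_j)|\le c$.

For the other pairs, put $H_j=K_h*\sum_{1\le i<j-p}\mu_i$. This function is $\mathcal F_{j-p-1}$-measurable, and
\[
Z_j:=\sum_{1\le i<j-p}B(\mu_i,\mu_j)=H_j(X_j)-\E[H_j(X_j)\,|\,\mathcal F_{j-p-1}].
\]
The variables $\widehat\mu_i(\lambda)$ are bounded by $2$ and are orthogonal at lags larger than $p$. The bound on $f_j$ and Plancherel's formula give
\[
\E Z_j^2\le c\,\E\int_\R H_j(x)^2\,dx\le cn\int_\R|\widehat K(h\lambda)|^2\,d\lambda\le\frac{cn}h .
\]
The $Z_j$ are also orthogonal at lags larger than $p$. So, for $h\le1$, the first term in \eqref{dec} has $L^1$ norm at most $c/(n\sqrt h)$.

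Now put $\xi=\widehat{f_*}-\phi$. Then $\widehat\mu+\xi=n^{-1}\sum_j(e^{\iota\lambda X_j}-\phi)$, and Fourier inversion yields
\[
2B(\mu,f_*)+B(f_*,f_*)=\theta_n+\frac2nS\big(\widehat K(h\,\cdot)\big)+\frac1{2\pi}\int_\R\widehat K(h\lambda)\Big(|\xi|^2+2\,{\rm Re}\,(\widehat\mu\,\overline\xi)\Big)d\lambda .
\]
We have $\E|\widehat\mu|^2\le c/n$. By \eqref{cov}, \eqref{Delta} and the Cauchy--Schwarz inequality,
\begin{equation}\label{xi}
\E|\xi(\lambda)|^2\le\frac{|\psi(\lambda)|^2}{n^2}\sum_{i,j=1}^n\Delta_{i-j}^{I,I}\le c|\psi(\lambda)|^2\jl^4\,\frac bn .
\end{equation}
Moreover, $\widehat K$ is real, even and bounded, with $|\widehat K(h\lambda)-1|\le ch^2\lambda^2$. Applying \eqref{upper} with $m=(\widehat K(h\,\cdot)-1)/h^2$, we arrive at
\begin{equation}\label{final}
n\big[T_n(h)-\theta_n\big]=2S+D+\mathcal E,\qquad D=\frac n{2\pi}\int_\R|\xi|^2\,d\lambda\ge0,
\end{equation}
where
\[
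\E D\le cb,\qquad\E|\mathcal E|\le c\big(h^{-1/2}+\sqrt b+h^2b\big)=o(b).
\]
The last equality uses $h\to0$, $nh\to\infty$ and $\sqrt n\le cb$.

The upper bound in \eqref{rate} now follows from \eqref{upper}. Since $D\ge0$, \eqref{lowS} gives \eqref{prob}, which in turn gives the lower bound in \eqref{rate}.

If \eqref{C} holds, letting $n\to\infty$ in \eqref{Delta} shows that $(\Delta_d^{I,I})_d$ has $\ell^2$ norm at most $c\jl^4$. Then $n^{-1/2}\sum_{|d|<n}\Delta_d^{I,I}$ is at most $c\jl^4$ and tends to zero. By \eqref{xi} and dominated convergence, $\E D=o(\sqrt n)$. Hence \eqref{final} and Step 6 give \eqref{clt} and $\E T_n(h)-\theta_n=o(n^{-1/2})$.

Finally, $|\theta_n-\theta|\le ch^2$ by \eqref{decay}, and this is $o(b/n)$ when $nh^4\to0$. The theorem is proved. \qed

\section{Proofs of the corollaries}

We first check Remark (i). We have
\[
\phi_\eps(\lambda+t)=\phi_\eps(t)\phi_\eps(\lambda)+\E\big[e^{\iota\lambda\eps}(e^{\iota t\eps}-\phi_\eps(t))\big],
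\]
so {\bf (A2)} makes $|\phi_\eps|$ H\"older continuous of order $\gamma$. If $|\lambda|\ge2$ and $|\phi_\eps(\lambda)|=\eta$, then $|\phi_\eps|\ge\eta/2$ on an interval about $\lambda$ of length $c\eta^{1/\gamma}\le1$. By {\bf (A3)}, $|\lambda|^{2\gamma}\eta^{2+1/\gamma}\le c'$, which gives {\bf (B2)}.

We shall use two facts about $r_d$. First, $|r_d|\le\sum_i\nu_i\nu_{i+d}$, so Young's inequality shows that
\begin{equation}\label{young}
\sum_i\nu_i^{4/3}<\infty\quad\Longrightarrow\quad\sum_dr_d^2<\infty .
\end{equation}
Second, if all $a_i$ are positive, then
\[
2\,\Cov\big(\tau_i(\eps),\tau_l(\eps)\big)=\E\big[(\tau_i(\eps)-\tau_i(\eps'))(\tau_l(\eps)-\tau_l(\eps'))\big]
\]
has a non-negative integrand, and it is at least $ca_ia_l$ for large $i$ and $l$. Therefore
\begin{equation}\label{rlow}
a_i\asymp(i+1)^{-\beta}\quad\Longrightarrow\quad r_d\ge cd^{1-2\beta}\ \text{ for }d\ge1 .
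\end{equation}

\noindent{\it Proof of Corollary \ref{power}.} Here $\Lambda(x)\asymp x^2$ for $|x|\le1$ and $\Lambda(x)\asymp|x|^{1/\beta}$ for $|x|\ge1$. So $\P(\Lambda(\eps)>y)\asymp y^{-\alpha\beta}$ for large $y$, with $\alpha\beta>1$. Integration by parts shows that the solution $\widetilde s_n$ of
\[
n\,\E\Psi\big(\min\{\Lambda(\eps),n\}/\widetilde s_n\big)=1
\]
has order $\omega_n(1/(\alpha\beta))$. We have $w_{n,k}\le\min\{\Lambda,n\}$ for all $k$, and $w_{n,k}\ge c\min\{\Lambda,n\}$ for $1\le k\le n/2$. Use $\Psi(tx)\le t\Psi(x)$ for $t\le1$, and bound the terms with $k<-n$ by means of $\Psi(x)\le x$. This gives
\[
c\,\widetilde s_n\le s_n\le3\widetilde s_n+n\sum_{i>n}\nu_i^2 .
\]

Take $\beta'=\beta$ if $\alpha>2$. If $\alpha\le2$, take $\beta'\in(1/2,\alpha\beta/2)$ with $2-2\beta'<1/(\alpha\beta)$, which is possible because $x+1/x>2$ for $x>1$. In both cases $\nu_i\le c(i+1)^{-\beta'}$. It follows that $n\sum_{i>n}\nu_i^2$ and $q_n$ are at most $c\,\omega_n(2-2\beta')$. For $q_n$, use $|r_d|\le cd^{1-2\beta'}$ if $\beta'\le3/4$, and \eqref{young} otherwise. Lastly, \eqref{rlow} gives $q_n\ge c\,\omega_n(2-2\beta)$. So $b_n\asymp\omega_n(1/(\alpha\beta))+\omega_n(2-2\beta)$, and Theorem \ref{main} applies. \qed

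\noindent{\it Proof of Corollary \ref{sharp}.} By Theorem \ref{main}, the CLT is equivalent to \eqref{C}.

(i) The truncation and symmetrization inequalities turn {\bf (A2)} into $\P(|\eps|>x)\le cx^{-2\gamma}$. Hence $\nu_i^2\le c|a_i|^{2\gamma}$ and
\[
\E\Lambda(\eps)^2\le\sum_{i,l}\min\{\nu_i^2,\nu_l^2\}\le c\sum_i i\,(a_i^*)^{2\gamma}.
\]
If the last sum is finite, then $(a_i^*)^\gamma\le c/i$ and \eqref{young} applies. For symmetric $2\gamma$-stable innovations,
\[
\E\Lambda(\eps)^2\ge\sum_{i,l}\P\big(\min\{|a_i|,|a_l|\}\,|\eps|\ge1\big)\ge c\sum_i i\,(a_i^*)^{2\gamma}.
\]

(ii) For $\gamma=1$, {\bf (A2)} is equivalent to $\E\eps^2<\infty$, so $\nu_i\le c|a_i|$. If $a_i^*\le c/i$, then $\Lambda(x)\le c|x|$ and \eqref{young} applies.

Otherwise, since $\Lambda(1/a_i^*)\ge i$, there are points $x_l\ge1$ with $\Lambda(x_l)\ge2^lx_l$ for $l\ge1$, and $x_l$ increasing to infinity. Take a symmetric variable whose modulus equals $x_l$ with probability $2^{-l}x_l^{-2}$ and is zero otherwise. Add an independent standard normal variable to obtain $\eps$. Then $\E\eps^2<\infty$ and {\bf (B2)} holds, while $\E\Lambda(\eps)^2\ge\frac12\sum_l2^l=\infty$.

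(iii) We have $\Lambda(x)\le|x|^\gamma\sum_i|a_i|^\gamma$ and $\nu_i\le c|a_i|$, so \eqref{C} follows from \eqref{young}. For the converse, take standard normal innovations and $a_i=(i+1)^{-3/4}$. Then $\sum_ia_i^\gamma<\infty$ for every $\gamma>4/3$, but $\sum_dr_d^2=\infty$ by \eqref{rlow}.

(iv) The signs affect neither $s_n$ nor the convergence of \eqref{X}. Since $\tau$ is odd, for $d\ne0$ the average of $r_d^2$ over the signs is at most $\sum_i\nu_i^2\nu_{i+d}^2$. This is summable in $d$. So, for almost every choice of signs, $q_n=O(\sqrt n)$ and $b_n\asymp s_n$. If $\E\eps^4<\infty$, then $\Lambda(x)\le x^2\sum_ia_i^2$ gives the first condition in \eqref{C} as well. \qed

\end{document}
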